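\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Intr}{\operatorname{int}(\R^k_+)}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\one}{\mathbf{1}}

\title{Fixed points of nonnegative neural networks\\ via monotone sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the interval theorem for neural networks with nonnegative weights and biases. The theorem states that, if a monotonic and weakly scalable mapping is lower- and upper-primitive at one positive fixed point, then its positive fixed points form an interval on a ray, and the fixed point iteration converges from every positive input. Piotrowski, Cavalcante, and Gabor, following Lemmens and Nussbaum, derived it by studying $\omega$-limit sets in Thompson's metric. We obtain it from the convergence of one bounded monotone sequence of real numbers, with no compactness argument and no auxiliary lemma. We also prove from first principles the accompanying spectral conditions under which a fixed point exists and the interval reduces to a point.
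\end{abstract}

\section{Introduction}\label{intro}
When the input and the output of a neural network have the same dimension, its fixed points have a practical meaning. For an autoencoder they are the signals that survive compression without error. For a deep equilibrium model they define the output of a layer \citep{Bai2019,Gabor2024,Sittoni2024}. In both settings one wants to know whether fixed points exist, what set they form, and whether iterating the network finds them.

\citet{PCG2024} answered these questions for networks with nonnegative weights and biases. They observed that, with the usual concave activation functions, such networks are monotonic and weakly scalable. A fixed point then exists whenever the asymptotic mapping has spectral radius less than one. Their main structural result is their Proposition~22, which we call the \emph{interval theorem}. It says that, under a primitivity condition at one positive fixed point $u$, every positive orbit converges to a multiple of $u$, and the multiples that are fixed form an interval.

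Their proof follows that of \citet[Theorem~6.5.6]{LN2012}. It shows that the orbit has compact closure, passes to the $\omega$-limit set, proves that a certain functional is constant on that set, and deduces that the set is a singleton. Related convergence theorems under other hypotheses also go through $\omega$-limit sets \citep{Gautier2017,Lins2022}.

We work with the orbit itself, by means of an old device from the theory of Markov chains and of balanced growth for \emph{homogeneous} mappings \citep{Solow1953,Morishima1964,Nikaido1968}. One compares each iterate with $u$, coordinate by coordinate. The smallest ratio increases, the largest decreases, and an excess in a single coordinate later lifts the smallest ratio. Without homogeneity, either ratio may move in the wrong direction. The observation behind our proof is that they cannot both do so unless the orbit lands exactly on $u$, and that either ratio alone controls every coordinate.

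The paper is arranged as follows:
\begin{enumerate}
\item Section~\ref{kc} fixes the terminology.
\item Section~\ref{main} contains the proofs:
\begin{itemize}
\item Sections~\ref{construction} and~\ref{existence} cover the construction of the networks and the conditions for existence and uniqueness. The arguments adapt classical ideas, and their purpose is to make this part of the theory self-contained.
\item Section~\ref{shape} contains our main contribution, the proof of the interval theorem (Theorem~\ref{interval}), and compares it with the earlier proof. It can be read directly after Section~\ref{kc}.
\end{itemize}
\end{enumerate}
The results themselves are known. None of the proofs below relies on a cited result.

\section{Key concepts}\label{kc}
For vectors $x$ and $y$, we write $x\le y$ if $x_i\le y_i$ for all $i$, $x<y$ if moreover $x\ne y$, and $x\ll y$ if $x_i<y_i$ for all $i$. The vectors $x\gg0$ in $\R^k$ are called positive, and they form the set $\Intr$. The canonical basis is $e_1,\dots,e_k$, the vector of ones is $\one$, and $\Fix(f)$ is the set of fixed points of $f$ in its domain. We keep the terminology of \citet{PCG2024}.

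\begin{definition}\label{classes}
A mapping $f$ from $\R^s_+$, or from its interior, to $\R^q_+$ is
\begin{enumerate}
\item \emph{monotonic} if $x\le y$ implies $f(x)\le f(y)$;
\item \emph{weakly scalable} if $f(tx)\le tf(x)$ for all $x$ and all $t\ge1$;
\item \emph{scalable} if $f(tx)\ll tf(x)$ for all $x$ and all $t>1$.
\end{enumerate}
It is an \emph{$(A_{0,1,2})$-mapping} if it is continuous, monotonic, and weakly scalable.
\end{definition}

For a monotonic and weakly scalable self-mapping $f$ and $b\ge1$, the inequality $x\le by$ gives $f(x)\le f(by)\le bf(y)$. Iterating, we get, for every $p\ge1$,
\begin{align}
x\le by&\implies f^p(x)\le bf^p(y) &&(b\ge1),\label{upper}\\
x\ge ay&\implies f^p(x)\ge af^p(y) &&(0<a\le1),\label{lower}
\end{align}
where the second line is the first with $b=1/a$ and with $x$ and $y$ exchanged.

\begin{definition}\label{network}
A \emph{neural network} is a composition $T=T_N\circ\dots\circ T_1$ of layers $T_\ell(z)=\sigma_\ell(W_\ell z+b_\ell)$, with input and output in $\R^k$. Here $W_\ell$ is a weight matrix, $b_\ell$ is a bias vector, and $\sigma_\ell$ applies a scalar activation function $\sigma_{\ell j}$ to the $j$-th coordinate. We call $T$ an \emph{$(A_{0,1,2})$-neural network} if its restriction to $\R^k_+$ is an $(A_{0,1,2})$-mapping.
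\end{definition}

\section{Fixed points of $(A_{0,1,2})$-neural networks}\label{main}
The fixed point results of this section hold for arbitrary $(A_{0,1,2})$-mappings. The networks that motivate them satisfy the following assumption.

\begin{assumption}\label{nonneg}
All weights and biases are nonnegative, and every scalar activation function is an $(A_{0,1,2})$-mapping on $\R_+$.
\end{assumption}

\subsection{Construction of the networks}\label{construction}
If $h$ is concave in each output coordinate, then
\begin{equation}\label{concave}
h(tx)\le th(x)-(t-1)h(0)\qquad(t\ge1),
\end{equation}
because $x=t^{-1}(tx)+(1-t^{-1})0$. Also, a concave function $\R_+\to\R_+$ is nondecreasing, since otherwise it would eventually be negative. Hence Assumption~\ref{nonneg} admits every activation function that is continuous, nonnegative, and concave on $\R_+$, such as the ReLU, the sigmoid, and the hyperbolic tangent.

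\begin{lemma}\label{layers}
Under Assumption~\ref{nonneg}, $T$ is an $(A_{0,1,2})$-neural network. It is concave on $\R^k_+$ if the activation functions are concave on $\R_+$. It is scalable if $b_N\gg0$ and all $\sigma_{Nj}$ are strictly increasing, or if all $\sigma_{Nj}$ are scalable.
\end{lemma}
\begin{proof}
Each layer is continuous, nonnegative, and monotonic. If $t\ge1$ and $0\le z'\le tz$, then
\[
T_\ell(z')\le\sigma_\ell(tW_\ell z+b_\ell)\le\sigma_\ell(tW_\ell z+tb_\ell)\le tT_\ell(z).
\]
Applying this layer by layer gives $T(tx)\le tT(x)$. For $t>1$ and $\ell=N$, the two conditions for scalability make the second and the third inequality, respectively, strict in every coordinate. Finally, a composition of monotonic concave mappings is concave.
\end{proof}

\subsection{Existence and uniqueness of fixed points}\label{existence}
In this subsection, $T\colon\R^k_+\to\R^k_+$ is an $(A_{0,1,2})$-mapping. All fixed points will be produced by the following standard fact.

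\begin{fact}\label{iteration}
Let $S\colon\R^k_+\to\R^k_+$ be continuous and monotonic, and let $S(v)\le v$. Then each of the sequences $S^n(0)$ and $S^n(v)$ converges to a fixed point of $S$.
\end{fact}
\begin{proof}
We have $0\le S^n(0)\le S^{n+1}(0)\le S^{n+1}(v)\le S^n(v)\le v$. Both sequences therefore converge, and their limits are fixed by continuity.
\end{proof}

\subsubsection{The nonlinear spectral radius}
By weak scalability, $T(rx)/r$ is nonincreasing in $r>0$. Thus the \emph{asymptotic mapping}
\[
T_\infty(x)=\lim_{r\to\infty}T(rx)/r
\]
exists. It is monotonic, it satisfies $T_\infty(tx)=tT_\infty(x)$ for $t\ge0$, and $T_\infty(x)\le T(rx)/r$ for all $r>0$. A number $\lambda\ge0$ is an \emph{eigenvalue} of $T_\infty$ if $T_\infty(y)=\lambda y$ for some nonzero $y\in\R^k_+$. The largest eigenvalue is the \emph{spectral radius} $\rho(T_\infty)$.

The next lemma is a form of the nonlinear Collatz--Wielandt formula; see \citet{Nussbaum1986} and, for weakly scalable mappings, \citet{Gaubert2012} and \citet[Proposition~4.9]{Lins2023}. We prove it by the resolvent argument familiar from linear Perron--Frobenius theory. The limit computed in \eqref{sandwich} also appears in \citet[Proposition~1(iv)]{CLS2019}.

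\begin{lemma}\label{radius}
The mapping $T_\infty$ has a largest eigenvalue, and for every $\mu>0$:
\begin{enumerate}
\item if $T^m(v)\ll\mu v$ for some $m\ge1$ and $v\in\R^k_+$, then $\rho(T_\infty)^m<\mu$;
\item if $\rho(T_\infty)<\mu$, then $T(v)\ll\mu v$ for some $v\in\R^k_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T^m(v)\ll\mu v$, so that $v\gg0$, and let $T_\infty(y)=\lambda y$ with $y\neq0$. Scale $y$ so that $y\le v$ with equality in some coordinate. In that coordinate, $\lambda^my=(T_\infty)^m(y)\le T^m(v)\ll\mu v$ gives $\lambda^m<\mu$.

The set $G=\{\mu>0:\ T(v)\ll\mu v\text{ for some }v\}$ is nonempty and open, and it contains every number larger than one of its elements. So $G=(\mu_*,\infty)$ with $\mu_*\ge0$, and by the previous paragraph no eigenvalue exceeds $\mu_*$. All claims follow once $\mu_*$ is shown to be an eigenvalue.

If $T(v)\ll\mu v$, then $T(cv)+\one\le cT(v)+\one\le\mu cv$ for large $c$, so $(T+\one)/\mu$ has a fixed point by Fact~\ref{iteration}. Hence there are $\mu_n\downarrow\mu_*$ and $x^{(n)}\in\R^k_+$ with
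\[
\mu_nx^{(n)}=T(x^{(n)})+\one .
\]
A cluster point $x$ of $(x^{(n)})$ would satisfy $\mu_*x=T(x)+\one$, which would put $\mu_*$ in $G$. Therefore $r_n=\|x^{(n)}\|\to\infty$. Along a subsequence, $y^{(n)}=x^{(n)}/r_n$ tends to some $y\ne0$, and $T(x^{(n)})/r_n\to\mu_*y$. Fix $0<\theta<1$ and $r>0$. For large $n$ in this subsequence we have $\theta y\le y^{(n)}$ and $r\le r_n$, whence
\begin{equation}\label{sandwich}
\theta T_\infty(y)\le T_\infty(y^{(n)})\le T(x^{(n)})/r_n\le T(ry^{(n)})/r .
\end{equation}
Letting $n\to\infty$, and then $\theta\to1$ and $r\to\infty$, we obtain $T_\infty(y)=\mu_*y$.
\end{proof}

For networks, the asymptotic mapping can be read off from the weights.

\begin{proposition}[\emph{cf.} Proposition~11 in \citealp{PCG2024}]\label{linear}
Under Assumption~\ref{nonneg}, let $D_\ell$ be the diagonal matrix with entries $\lim_{\xi\to\infty}\sigma_{\ell j}(\xi)/\xi$. Then $T_\infty(x)=D_NW_N\cdots D_1W_1x$. In particular, $T_\infty=W_N\cdots W_1$ for a ReLU network, and $\rho(T_\infty)=0$ if some $D_\ell$ vanishes.
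\end{proposition}
\begin{proof}
Let $\sigma$ be one of the scalar activation functions. The quotient $\sigma(\xi)/\xi$ decreases to a limit $d$, so for each $\varepsilon>0$ there is $C$ with $d\xi\le\sigma(\xi)\le(d+\varepsilon)\xi+C$ on $\R_+$. Hence, if $\xi(r)\ge0$ and $\xi(r)/r\to\zeta$ as $r\to\infty$, then $\sigma(\xi(r))/r\to d\zeta$. Apply this to the successive layers, starting from the input $rx$.
\end{proof}

\subsubsection{Conditions for existence and uniqueness}
The next proposition collects the conditions in Corollaries~14, 15, and~20 and Proposition~19 of \citet{PCG2024}, which rest there on \citet{CS2019} and \citet{CLS2019}. The arguments for uniqueness and convergence are classical \citep{Krasnoselskii1964,Yates1995}.

\begin{proposition}\label{exist}
Let $T\colon\R^k_+\to\R^k_+$ be an $(A_{0,1,2})$-mapping, and let $m\ge1$.
\begin{enumerate}
\item If $\rho(T_\infty)<1$, then $T$ has a fixed point. If $\rho(T_\infty)>1$, it has no positive fixed point.
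\item If $T^m$ is scalable, then $T$ has a fixed point if and only if $\rho(T_\infty)<1$. This point is positive, it is the only fixed point of $T$ and of $T^m$, and $T^n(x)$ converges to it for all $x\in\R^k_+$.
\item If $T^m(0)\gg0$, then all fixed points of $T$ are positive. If $T$ is also concave, then $T^m$ is scalable, so point 2 applies.
\end{enumerate}
\end{proposition}
\begin{proof}
1) If $\rho(T_\infty)<1$, combine Lemma~\ref{radius} with Fact~\ref{iteration}. A positive fixed point $u$ satisfies $T(u)\ll\mu u$ for all $\mu>1$, so it forces $\rho(T_\infty)\le1$ by Lemma~\ref{radius}.

2) Sufficiency is point 1. Every $u\in\Fix(T^m)$ satisfies $T^m(2u)\ll2u$. Thus $u\gg0$, and $\rho(T_\infty)<1$ by Lemma~\ref{radius}. Since $\Fix(T)\subseteq\Fix(T^m)$, this proves necessity. Let also $w\in\Fix(T^m)$, and put $b=\max_iw_i/u_i$. If $b>1$, then $w=T^m(w)\le T^m(bu)\ll bu$, contrary to the choice of $b$. So $w\le u$, and $w=u$ by symmetry. Finally, let $u$ be the fixed point of $T$, and given $x$ choose $c\ge1$ with $x\le cu$. Then $T(cu)\le cu$ and $T^n(0)\le T^n(x)\le T^n(cu)$. Both bounds tend to $u$ by Fact~\ref{iteration}.

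3) A fixed point satisfies $u=T^m(u)\ge T^m(0)$. If $T$ is concave, then so is $T^m$, and \eqref{concave} with $h=T^m$ gives scalability.
\end{proof}

\subsection{The shape of the fixed point set}\label{shape}
We now come to the main result. We prove it in Section~\ref{proof}, apply it to networks in Section~\ref{applications}, and compare the proof with the earlier one in Section~\ref{comparison}.

\subsubsection{The interval theorem}\label{proof}

\begin{definition}[{\citealp[Definition~6.5.2]{LN2012}}]\label{primitive}
Let $u$ be a fixed point of $f\colon\Intr\to\Intr$. The mapping $f$ is \emph{upper-primitive at $u$} if, for each $y>u$ in some neighbourhood of $u$, there is $p\ge1$ with $f^p(y)\gg u$. It is \emph{lower-primitive at $u$} if, for each $y<u$ in some neighbourhood of $u$, there is $p\ge1$ with $f^p(y)\ll u$. The exponent $p$ may depend on $y$.
\end{definition}

\begin{theorem}[Proposition~22 in \citealp{PCG2024}]\label{interval}
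Let $f\colon\Intr\to\Intr$ be an $(A_{0,1,2})$-mapping that is lower- and upper-primitive at some $u\in\Fix(f)$. Then for every $x\gg0$ there is $\lambda_x>0$ with
\[
\lim_{n\to\infty}f^n(x)=\lambda_xu\in\Fix(f).
\]
Moreover, if $s_0\in[0,1]$ and $t_0\in[1,\infty]$ are the infimum and the supremum of $\{\lambda>0:\ \lambda u\in\Fix(f)\}$, then
\begin{equation}\label{fix}
\Fix(f)=\{\lambda u:\ 0<\lambda<\infty,\ \ s_0\le\lambda\le t_0\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Part 1: Convergence.} Put $x^{(n)}=f^n(x)$. Each of the relations $x^{(n)}\ge u$ and $x^{(n)}\le u$, once true, remains true by monotonicity. If both occur, the orbit is eventually equal to $u$, and we are done.

Suppose that $x^{(n)}\ge u$ never occurs. Then $a_n=\min_ix^{(n)}_i/u_i<1$ for all $n$, so \eqref{lower} gives
\begin{equation}\label{key}
x^{(n)}\ge a_ny\implies x^{(n+p)}\ge a_nf^p(y).
\end{equation}
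First take $y=u$. This shows that $a_n$ is nondecreasing, so it has a limit $\lambda\in(0,1]$.

Next take $y=u+\varepsilon e_i$, with $\varepsilon>0$ small. By upper-primitivity, $f^p(y)\ge\gamma u$ for some $p$ and some $\gamma>1$. The conclusion of \eqref{key} would then give $a_{n+p}\ge\gamma a_n$, which is false for large $n$ because $a_{n+p}/a_n\to1$. So the premise of \eqref{key} fails for large $n$. Since $x^{(n)}\ge a_nu$, it can fail only in coordinate $i$, and thus
\[
a_nu_i\le x^{(n)}_i<a_n(u_i+\varepsilon)\qquad\text{for all large }n.
\]
This holds for every $i$ and every small $\varepsilon$, so $x^{(n)}\to\lambda u$.

If instead $x^{(n)}\le u$ never occurs, reverse the inequalities. By \eqref{upper}, the numbers $b_n=\max_ix^{(n)}_i/u_i>1$ are nonincreasing, with a limit $\lambda\ge1$. Lower-primitivity gives $f^p(u-\varepsilon e_i)\le\gamma u$ with $\gamma<1$, and $b_{n+p}\le\gamma b_n$ is false for large $n$. Hence $b_n(u_i-\varepsilon)<x^{(n)}_i\le b_nu_i$ for large $n$, and again $x^{(n)}\to\lambda u$.

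\medskip
\emph{Part 2: The interval.} The limit of an orbit is a fixed point by continuity. Every fixed point is the limit of its own orbit, so it is a multiple of $u$. The function $\lambda\mapsto f(\lambda u)/\lambda$ is continuous and nonincreasing, so the set where it equals $u$ is an interval that is closed in $(0,\infty)$. This is \eqref{fix}.
\end{proof}

Formula \eqref{fix} comprises the four cases listed by \citet{PCG2024}, according to whether $s_0=0$ and whether $t_0=\infty$.

\subsubsection{Applications to neural networks}\label{applications}
The same vectors $u\pm\varepsilon e_i$ yield the Jacobian test of \citet[Section~3.4.2]{PCG2024}, which is taken there from \citet[Lemma~6.5.7]{LN2012}.

\begin{corollary}
Let $T$ be an $(A_{0,1,2})$-neural network with a fixed point $u\gg0$. Then $T$ maps $\Intr$ into itself. If $T$ is differentiable at $u$ and some power of its Jacobian matrix $J$ at $u$ has only positive entries, then Theorem~\ref{interval} applies to the restriction of $T$ to $\Intr$.
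\end{corollary}
\begin{proof}
Any $x\gg0$ satisfies $x\ge au$ for some $a\in(0,1]$, so $T(x)\ge au\gg0$ by \eqref{lower}. Let $J^p$ have positive entries. By the chain rule, $T^p(u\pm\varepsilon e_i)=u\pm\varepsilon J^pe_i+o(\varepsilon)$, so $T^p(u-\varepsilon e_i)\ll u\ll T^p(u+\varepsilon e_i)$ for small $\varepsilon>0$. Every $y>u$ satisfies $y\ge u+\varepsilon e_i$ for some $i$ and all small $\varepsilon$, whence $T^p(y)\gg u$. The case $y<u$ is symmetric.
\end{proof}

\subsubsection{Comparison with the earlier proof}\label{comparison}
The only other proof of Theorem~\ref{interval} known to us is that of Lemmens and Nussbaum, and we compare with the version given by \citet{PCG2024}. It has five stages, where the numbers refer to \citet{LN2012}:
\begin{enumerate}
\item The orbit has compact closure. This uses nonexpansivity in Thompson's metric (Lemma~2.1.7), completeness (Proposition~2.5.2) and properness of that metric, and Ca\l ka's theorem (Theorem~3.1.7).
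\item The $\omega$-limit set is invariant (Lemma~3.1.2), and one of the two extreme ratios is constant on it (Lemma~6.5.4).
\item By primitivity, the $\omega$-limit set contains no point off the ray through $u$, so it is a singleton.
\item The orbit converges to that point (Lemma~3.1.3).
\item The fixed multiples of $u$ form an interval (Lemma~6.5.5).
\end{enumerate}

Stage~1 can be shortened by trapping the orbit between two multiples of $u$, but stages~2--4 are still needed afterwards. Part~1 of our proof replaces all four stages by two substitutions in \eqref{key}. Its two nontrivial cases correspond to the alternatives in Lemma~6.5.4, and it uses weak scalability as stage~3 does. The saving comes from applying primitivity to vectors $u\pm\varepsilon e_i$ that are chosen in advance. No limit point of the orbit has to be produced, and nothing has to be transferred to the limit set and back.

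In fact, Part~1 uses neither continuity nor the finiteness of the number of coordinates. The following example shows that it still works when the $\omega$-limit set is empty.

\begin{example}
Replace $\Intr$ by the set of sequences $x=(x_1,x_2,\dots)$ with $0<\inf_ix_i\le\sup_ix_i<\infty$. Use the supremum norm, and let $x\ll y$ mean $\inf_i(y_i-x_i)>0$. With $\inf$ and $\sup$ in place of $\min$ and $\max$, Part~1 proves that every orbit converges coordinatewise to a multiple of $u$.

Now let $\varphi(x)=\sum_{i\ge1}2^{-i}x_i$, and define
\[
f(x)_1=\varphi(x),\qquad f(x)_{i+1}=\max\bigl\{\varphi(x),\min\{x_i,\tfrac12\}\bigr\}.
\]
This mapping is monotonic and weakly scalable. Near $u=\one$ it equals $\varphi(x)\one$, so it fixes $u$ and is lower- and upper-primitive there. Start from $x=(\frac12,\frac14,\frac14,\dots)$. By induction, coordinate $n+1$ of $f^n(x)$ is $\frac12$, and all its other coordinates equal $\frac12-\frac14\prod_{j=1}^n(1-2^{-j})$. The infinite product is positive, so distinct iterates are uniformly separated, both in norm and in Thompson's metric $\sup_i|\log(x_i/y_i)|$. The orbit thus has no limit point in either metric, although it converges coordinatewise.
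\end{example}

\section{Conclusion}
The interval theorem for nonnegative neural networks follows, under its original hypotheses, from the convergence of one monotone sequence of coordinate ratios. The spectral conditions for existence and uniqueness require in addition only monotone iteration and the Bolzano--Weierstrass theorem. These results can therefore be established without Thompson's metric, $\omega$-limit sets, or Brouwer's theorem.

\end{document}
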